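\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\gloc}{\gamma^{\mathrm{loc}}_{h,h}(n)}
\newcommand{\Mloc}{\mathcal{M}^{\mathrm{loc}}_{1}}

\title{Localization of VC Classes: A Short Proof with a Biased Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under bounded noise, the excess risk of empirical risk minimization (ERM) over a VC class is controlled by a fixed point of the local empirical entropy. This is a theorem of Zhivotovskiy and Hanneke, and we give a short, elementary proof of all its assertions. Replacing each training example by a fresh one with probability $1/3$ turns the excess loss process into a sum of independent signs with negative mean. A union bound over a single net then gives an exponential moment inequality, which contains both the bound in expectation and the bound in deviation. The upper and lower estimates of the fixed point, in terms of the VC dimension and the star number, follow by direct counting.
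\end{abstract}

\section{Introduction}
The theory of Vapnik and Chervonenkis \cite{VC} describes the worst-case behaviour of empirical risk minimization through a single number, the VC dimension. When the label noise is bounded, the rates become faster \cite{MN} and depend on finer features of the class, namely on how many substantially different classifiers lie near the best one \cite{GK}. Zhivotovskiy and Hanneke \cite{ZH} expressed this through a distribution-free quantity $\gloc$, the fixed point of the local empirical entropy, where $n$ is the sample size and $h$ is the margin. Their main theorem bounds the excess risk of every ERM by a multiple of $\gloc/n$, in expectation and, with an additional confidence term, in deviation. It also estimates $\gloc$ from both sides.

The only proof of this theorem that we know is the original one. It symmetrizes a shifted empirical process \cite{Weg,LM}, once in expectation and once, by a different argument, in deviation. The resulting offset involves the labels and can have either sign. A contraction lemma therefore splits the process into two offset processes of the kind studied in \cite{LRS}, one driven by Rademacher signs and one by the label noise. Each is decomposed into three terms and then peeled. The estimates of the fixed point rest on further theorems. The upper one uses the characterization of Alexander's capacity by the star number \cite{HY}, and the lower one uses statistical lower bounds from \cite{MN,Han}.

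This paper proves the same theorem without those tools. The main idea is to symmetrize with a \emph{biased} coin. The bias, multiplied by the margin, already gives the negative drift that localization needs. Thus there is one process, its summands are signs, and it needs no offset and no contraction. Besides the inequalities of Jensen and Markov, we use only Hoeffding's lemma and the Vapnik--Chervonenkis--Sauer bound. The plan is the following:
\begin{itemize}
\item Section 2 fixes the notation and states these two classical results.
\item Section 3 proves the symmetrization lemma.
\item Section 4 states the theorem and proves it.
\item Section 5 compares the two proofs and extends the risk bounds to a misspecified setting.
\end{itemize}

\section{Notation and Previous Results}
We follow the setting of \cite{ZH}. Let $P$ be a distribution on $\mathcal{X}\times\{-1,1\}$ and let $\F$ be a class of measurable maps $\mathcal{X}\to\{-1,1\}$ of VC dimension $d$, where $1\le d<\infty$. Put $R(f)=P(f(X)\ne Y)$, $\eta(x)=\E[Y\mid X=x]$ and $f^*=\operatorname{sign}\eta$. The training sample $Z=(Z_1,\dots,Z_n)$ consists of independent draws $Z_i=(X_i,Y_i)$ from $P$. We write $Pg$ and $P_ng$ for the true and empirical means of a function $g$. An ERM is any rule that returns a classifier $\hat f\in\F$ with the fewest training errors.

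The symbols $\wedge$ and $\vee$ stand for minimum and maximum, $\log x$ means $\ln(x\vee e)$, and $\lesssim$ hides a universal constant. As in \cite{ZH}, measurability is assumed wherever it is needed.

\begin{definition}[Bounded noise \cite{MN}]
For $h\in(0,1]$, we write $P\in\mathcal{P}(h,\F)$ if $f^*\in\F$ and $|\eta(X)|\ge h$ almost surely.
\end{definition}

\begin{definition}[Star number \cite{HY}]
A star of size $m$ consists of points $x_1,\dots,x_m$ and classifiers $f_0,\dots,f_m\in\F$ such that, for $1\le i,j\le m$, we have $f_j(x_i)\ne f_0(x_i)$ exactly when $i=j$. The star number $\s$ is the supremum of the sizes of stars.
\end{definition}
The points of a star are automatically distinct, and $1\le d\le\s\le\infty$.

Given $x_1,\dots,x_n\in\mathcal{X}$, let
\[
\rho(f,v)=|\{i: f(x_i)\ne v(x_i)\}|,\qquad \B(f,r)=\{v\in\F:\rho(f,v)\le r\}.
\]
As in \cite{ZH}, the $n$ points may repeat. A subset of $\F$ is \emph{$r$-separated} if its distinct members are at distance greater than $r$, and $\mathcal{M}_1(\mathcal{H},r)\le 2^n$ is the largest size of an $r$-separated subset of $\mathcal{H}$. If such a subset is maximal, the balls of radius $r$ around its members cover $\mathcal{H}$.

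We need two classical results. Hoeffding's lemma \cite{Hoe} says that a random variable $\xi$ with values in $[a,b]$ satisfies
\begin{equation}\label{hoeffding}
\E e^{\lambda\xi}\le\exp\bigl(\lambda\E\xi+\lambda^2(b-a)^2/8\bigr)\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}
In particular, by Markov's inequality with $\lambda=-1$, the probability of at most $d/4$ heads in $d$ fair tosses is at most $e^{-d/8}$. The Vapnik--Chervonenkis--Sauer bound \cite{VC,Sau} says that $\F$ labels any sequence of $m\ge d$ points in at most $(em/d)^d$ ways.

\section{Preliminaries from Empirical Processes}
The excess loss of a classifier $f$ factorizes as
\begin{equation}\label{loss}
g_f(x,y)=\Ind[f(x)\ne y]-\Ind[f^*(x)\ne y]=yf^*(x)\,\Ind[f(x)\ne f^*(x)].
\end{equation}
Like \cite{ZH}, we start from a shifted process, here $(P-2P_n)g_f$. The next lemma represents it exactly as a conditional expectation of a sum of signs.

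The lemma has several relatives. Ghost samples go back to \cite{VC}, and ghost samples of unequal size appear in \cite{Dev}. Yang, Sun and Roy \cite{YSR} take exponential moments of multipliers with negative mean, which they obtain from the symmetrization in deviation of \cite{ZH}. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV} symmetrize offset processes inside a Laplace transform.

\begin{lemma}[Biased symmetrization]\label{sym}
Let $P\in\mathcal{P}(h,\F)$. There are i.i.d.\ pairs $(\tilde X_i,\xi_i)\in\mathcal{X}\times\{-1,1\}$, $1\le i\le n$, with $\E[\xi_i\mid\tilde X_i]\le -h/3$, such that for every ERM $\hat f$ and every $\lambda>0$,
\[
\E\exp\Bigl(\frac{\lambda n}{3}\bigl(R(\hat f)-R(f^*)\bigr)\Bigr)\le\E\max_{f\in\F}e^{\lambda T(f)},
\qquad\text{where}\quad
T(f)=\sum_{i:\,f(\tilde X_i)\ne f^*(\tilde X_i)}\xi_i .
\]
\end{lemma}
\begin{proof}
Let $Z'$ be an independent copy of $Z$. Independently of both, draw i.i.d.\ signs $\sigma_i$, equal to $1$ with probability $1/3$. Define
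\[
\tilde Z_i=(\tilde X_i,\tilde Y_i)=
\begin{cases}Z_i'&\text{if }\sigma_i=1,\\ Z_i&\text{if }\sigma_i=-1,\end{cases}
\qquad\qquad
\xi_i=\sigma_i\tilde Y_if^*(\tilde X_i).
\]
Given either value of $\sigma_i$, the law of $\tilde Z_i$ is $P$. So $\tilde Z_i$ and $\sigma_i$ are independent, and $\E[\xi_i\mid\tilde X_i]=-|\eta(\tilde X_i)|/3\le -h/3$. By \eqref{loss} we have $T(f)=\sum_i\sigma_ig_f(\tilde Z_i)$, and therefore
\[
\E[T(f)\mid Z]=\sum_{i=1}^n\Bigl(\frac13Pg_f-\frac23g_f(Z_i)\Bigr)=\frac n3(P-2P_n)g_f .
\]
Since $P_ng_{\hat f}\le0$, it follows that $\frac n3(R(\hat f)-R(f^*))\le\E[\max_{f}T(f)\mid Z]$. Jensen's inequality gives the claim.
\end{proof}

\section{Local Metric Entropy}
The local packing numbers of \cite{ZH} and their fixed point are
\begin{align*}
\Mloc(\F,t,n,h)&=\max_{x_1,\dots,x_n}\ \max_{f\in\F}\ \max_{\varepsilon\ge t}\ \mathcal{M}_1\bigl(\B(f,\varepsilon/h),\varepsilon/2\bigr),\\
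\gloc&=\max\bigl\{t\in\mathbb{N}: ht\le\log\Mloc(\F,t,n,h)\bigr\}.
\end{align*}
The last set contains $1$, and it is finite because $\Mloc\le2^n$. We can now state the main theorem of \cite{ZH} (Theorem 11 in the arXiv version).

\begin{theorem}[Zhivotovskiy and Hanneke]\label{main}
Suppose that $\sqrt{d/n}<h\le1$ and $P\in\mathcal{P}(h,\F)$. Every ERM $\hat f$ satisfies
\begin{equation}\label{mean}
\E\bigl(R(\hat f)-R(f^*)\bigr)\lesssim\frac{\gloc}{n}
\end{equation}
and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{tail}
R(\hat f)-R(f^*)\lesssim\frac{\gloc}{n}+\frac{\log(1/\delta)}{nh}.
\end{equation}
The fixed point obeys
\begin{equation}\label{size}
\frac{d+\log(nh^2\wedge\s)}{h}\lesssim\gloc\lesssim\frac{d\log\bigl(\frac{nh^2}{d}\wedge\s\bigr)}{h}+\frac{d\log(1/h)}{h}.
\end{equation}
\end{theorem}

From now on $\gamma=\gloc$ and $D=2h\gamma$. The integer $2\gamma$ fails the inequality that defines $\gamma$, so $D>\log\Mloc(\F,2\gamma,n,h)\ge1$. Taking $\varepsilon=2r$, we see that for any $n$ points,
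\begin{equation}\label{pack}
\mathcal{M}_1\bigl(\B(f,2r/h),r\bigr)\le e^{D}\qquad\text{for all }f\in\F\text{ and }r\ge\gamma .
\end{equation}

The next lemma iterates \eqref{pack}. The iteration is standard: see \cite[Lemma 2]{BLL}, \cite[Lemma 2.2]{Men} and \cite[Lemma 3]{Zhi}. Summation over shells under a local entropy condition goes back to Le Cam \cite{LeC}. Both steps also occur in \cite{ZH}. Here they are needed only for a deterministic count.

\begin{lemma}[Localization]\label{loc}
Fix $n$ points, a number $r\ge\gamma$ and an $r$-separated set $\N\subseteq\F$. For all $f\in\F$, all integers $k\ge1$ and all $a>0$,
\[
|\N\cap\B(f,2^kr/h)|\le e^{kD}
\qquad\text{and}\qquad
\sum_{v\in\N}e^{-ah^2\rho(v,f)}\le K_a^{D},
\]
where $K_a<\infty$ depends only on $a$.
\end{lemma}
\begin{proof}
We prove the first bound by induction on $k$, for all centres $f$ at once. The case $k=1$ is \eqref{pack}. By \eqref{pack} with $2^kr$ in place of $r$, the ball $\B(f,2^{k+1}r/h)$ is covered by at most $e^D$ balls with centres in $\F$ and radius $2^kr\le2^kr/h$. Each of them contains at most $e^{kD}$ members of $\N$, which completes the induction.

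For the second bound, assign to each $v\in\N$ the least $k\ge1$ with $\rho(v,f)\le2^kr/h$. Then $h^2\rho(v,f)\ge(2^{k-1}-1)hr\ge(2^{k-1}-1)D/2$. So the sum is at most $\sum_{k\ge1}b_k^D$, where $b_k=\exp\bigl(k-a(2^{k-1}-1)/2\bigr)$. Since $D\ge1$, this is at most $K_a^D$ with $K_a=\sum_{k\ge1}b_k<\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{mean} and \eqref{tail}]
Apply Lemma \ref{sym} with $\lambda=h/3$. Condition on $\tilde X=(\tilde X_1,\dots,\tilde X_n)$ and measure distances on these points. The signs $\xi_i$ remain independent, and \eqref{hoeffding} gives
\[
\E\bigl[e^{h\xi_i/3}\mid\tilde X\bigr]\le e^{-h^2/9+h^2/18}=e^{-h^2/18}.
\]
Choose a maximal $\gamma$-separated set $\N\subseteq\F$, depending only on $\tilde X$. Every $f\in\F$ is within distance $\gamma$ of some $v\in\N$, and $|T(f)-T(v)|\le\rho(f,v)$. Moreover, $T(v)$ is a sum of $\rho(v,f^*)$ of the signs. Hence, by Lemma \ref{loc},
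\begin{equation}\label{net}
\E\Bigl[\max_{f\in\F}e^{hT(f)/3}\Bigm|\tilde X\Bigr]
\le e^{h\gamma/3}\sum_{v\in\N}e^{-h^2\rho(v,f^*)/18}
\le e^{Ch\gamma},
\end{equation}
where $C=\frac13+2\ln K_{1/18}$ is a universal constant. Lemma \ref{sym} now yields
\begin{equation}\label{moment}
\E\exp\Bigl(\frac{nh}{9}\bigl(R(\hat f)-R(f^*)\bigr)\Bigr)\le e^{Ch\gamma}.
\end{equation}
By Jensen's inequality the expected excess risk is at most $9C\gamma/n$. By Markov's inequality the excess risk exceeds $9C\gamma/n+9\ln(1/\delta)/(nh)$ with probability at most $\delta$.
\end{proof}

It remains to prove \eqref{size}, which does not involve $P$. For the upper estimate we use Dudley's random selection of coordinates \cite{Dud}, as do \cite{HY,ZH}. The bound $|U|\le\s\varepsilon/h$ below is a finite case of Theorem 10 of \cite{HY}, and we read it off a minimal subcover. For the lower estimate we exhibit the packings, one of them by the Gilbert--Varshamov volume argument.

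\begin{proposition}\label{fixed}
Let $\sqrt{d/n}<h\le1$, and put $A=\frac1h\bigl(\frac{nh^2}{d}\wedge\s\bigr)\ge1$ and $q=\s\wedge\lfloor\sqrt{nh}\rfloor\ge1$. Then
\[
\frac{d}{48}\vee\frac{\ln q}{2}\ \le\ h\gamma\ \le\ 2d\ln(5eA).
\]
\end{proposition}
\begin{proof}
\emph{Upper bound.} We may assume that $h\gamma>d$. Then $h\gamma>1$, so the truncation of the logarithm plays no role. The definition of $\gamma$ provides points $x_1,\dots,x_n$, a centre $f_0\in\F$, a number $\varepsilon\ge\gamma$ and an $(\varepsilon/2)$-separated set $V\subseteq\B(f_0,\varepsilon/h)$ with $\ln|V|\ge h\gamma$. Write $\ln|V|=du$, so that $u>1$.

Let $U$ be the union of the sets $\{i:v(x_i)\ne f_0(x_i)\}$ over $v\in V$, and take a minimal subfamily of these sets that still covers $U$. Each member of the subfamily contains an index that belongs to no other member. The corresponding points and classifiers form a star with centre $f_0$. So the subfamily has at most $\s$ members, and $|U|\le\s\varepsilon/h$. Also $|U|\le n\le nh\varepsilon/d$, because $h\varepsilon\ge h\gamma>d$. Thus $|U|\le A\varepsilon$.

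Two distinct members of $V$ differ only on $U$, so they differ on at least a fraction $1/(2A)$ of $U$. Draw $m=\lceil4Adu\rceil$ indices from $U$, uniformly and independently, and note that $d\le m\le5Adu$. A given pair agrees on all the drawn indices with probability at most $e^{-m/(2A)}\le|V|^{-2}$. Hence some draw distinguishes all pairs, and $|V|\le(em/d)^d$. Taking logarithms,
\[
u\le\ln(5eA)+\ln u\le\ln(5eA)+u/2 .
\]
Therefore $h\gamma\le du\le2d\ln(5eA)$.

\emph{Lower bound.} If $m\le n$ points are repeated as evenly as possible to form a sequence of length $n$, then each occurs more than $n/(2m)$ times and at most $2n/m$ times. We use this twice.

First take the points of a star of size $q\le n$, and let $r=n/q$. The classifiers $f_1,\dots,f_q$ of the star are $r$-separated and lie in $\B(f_0,2r)\subseteq\B(f_0,2r/h)$. If $r\ge\gamma$, then \eqref{pack} gives $\ln q\le2h\gamma$. Otherwise $h\gamma>hn/q\ge q\ge\ln q$.

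Next take $d\le n$ shattered points, and let $r=n/8$. If $r<\gamma$, then $h\gamma>hn/8\ge d/8$. Otherwise let $\N$ be a maximal $r$-separated subset of $\F$. Any ball of radius $8r/h\ge n$ is all of $\F$, so Lemma \ref{loc} with $k=3$ gives $|\N|\le e^{6h\gamma}$. Each labelling of the $d$ points is within distance $n/8$ of a member of $\N$, and so differs from it on at most $d/4$ of the points. A given member is this close to at most a fraction $e^{-d/8}$ of the labellings. Hence $|\N|\ge e^{d/8}$, and $h\gamma\ge d/48$.
\end{proof}

Since $\ln(5eA)\lesssim\log\bigl(\frac{nh^2}{d}\wedge\s\bigr)+\log\frac1h$, the proposition gives the right side of \eqref{size}. Since $nh^2\wedge\s\le4q^2$ and $d\ge1$, we have $d+\log(nh^2\wedge\s)\lesssim d+\ln q$, which gives the left side. This completes the proof of Theorem \ref{main}.

\section{Discussion}
Lemma \ref{sym} replaces the two symmetrization lemmas of \cite{ZH}, their corollary and the contraction lemma. The process $T$ is $1$-Lipschitz in $\rho$, so it passes to a net without being decomposed. We sum exponential moments rather than expected maxima, so the deviation bound needs no argument of its own. Proposition \ref{fixed} involves neither Alexander's capacity nor any statistical lower bound. The minimax lower bound for pseudoconvex classes in \cite{ZH} is a separate result, which we neither use nor reprove.

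We close with two remarks on the scope of the argument.
\begin{enumerate}
\item The assumption $h>\sqrt{d/n}$ enters only in Proposition \ref{fixed}. The inequalities \eqref{mean}, \eqref{tail} and \eqref{moment} hold for every $h\in(0,1]$.

\item Zhivotovskiy and Hanneke ask for an extension to misspecified models. Under the linear Bernstein condition, one follows by changing the multipliers. Let $f^*$ now denote a risk minimizer in $\F$, not necessarily the Bayes classifier, and assume only that $Pg_f\ge hP|g_f|$ for all $f\in\F$. In the proof of Lemma \ref{sym}, take fair signs $\sigma_i$ and
\[
\xi_i=\sigma_i\tilde Y_if^*(\tilde X_i)-\tfrac h2\Ind[\sigma_i=1].
\]
Then $\xi_i\in[-\frac32,1]$, $\E[\xi_i\mid\tilde X_i]=-h/4$, and
\[
\E[T(f)\mid Z]=\frac n2\Bigl(Pg_f-\frac h2P|g_f|-P_ng_f\Bigr)\ge\frac n4(P-2P_n)g_f .
\]
Now $T$ is $\frac32$-Lipschitz, and \eqref{hoeffding} gives $\E[e^{h\xi_i/8}\mid\tilde X]\le e^{-h^2/64}$. Jensen's inequality and the computation \eqref{net}, with $\lambda=h/8$, show that
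\[
\E\exp\Bigl(\frac{nh}{32}\bigl(R(\hat f)-R(f^*)\bigr)\Bigr)\le e^{3h\gamma/16}K_{1/64}^{2h\gamma}.
\]
So \eqref{mean} and \eqref{tail} hold in this setting as well, with the same fixed point.
\end{enumerate}

\end{document}
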